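# A nonmonotone ravine algorithm with subpolynomial complexity for tame optimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A deterministic algorithm is given for finding a point with $\|\nabla f\|\le\varepsilon$ of a possibly nonconvex function of $n$ variables. It uses values and gradients of $f$, a Lipschitz constant $L$ of the gradient, and a bound $\Delta$ on the initial optimality gap. Let $Q=\max\{2,L\Delta/\varepsilon^2\}$. On every family of functions definable in an o-minimal structure, the number of evaluations and exact arithmetic operations is $Q^{o(1)}$. On semialgebraic and globally subanalytic families it is $O(\log^{4n}Q)$. The constants depend on $n$ and on the family, which the algorithm does not know. Without definability, a power of $Q$ is known to be necessary already for $n=2$. We also prove that no deterministic algorithm can replace $Q^{o(1)}$ by one subpolynomial bound valid for all o-minimal structures. If the family is known and only evaluations are counted, $O(\log Q)$ suffice.

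**Keywords** Unconstrained optimization · Nonmonotone algorithm · Ravine method · Worst-case complexity · O-minimal structures

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where the continuously differentiable function $f$ is available only through its values and gradients. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$. When $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, the cost of finding such a point is measured in terms of
$$Q=\max\{2,\,L\Delta/\varepsilon^2\}.$$
Steepest descent needs $O(Q)$ evaluations, which is optimal when the dimension is unrestricted [5]. In fixed dimension, convex and nonconvex problems are exponentially far apart. Cutting plane methods solve convex problems with $O(\log(1/\varepsilon))$ evaluations [17], whereas nonconvex problems require a power of $1/\varepsilon$ even for $n=2$ [4, 11, 20].

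Zhang [22] pointed out that convexity can seldom be checked and often holds only locally. His algorithm NASA combines a safeguarding descent step, a nonmonotone phase based on Nesterov's estimate sequence, and a restart from the best known point. It converges for general functions and has the rate $O(1/k^2)$ for convex ones. Related guarantees are given in [8, 13]. This raises the question of whether one algorithm, told nothing about the form of $f$, can approach convex efficiency on the nonconvex functions that occur in applications.

Local convexity does not cover these functions. For example, $(x_1x_2-1)^2$ is convex near none of its minimizers. What most of them share is that they are *tame*, that is, definable in an o-minimal structure. Tameness yields convergence rates governed by a Łojasiewicz exponent [2], and the gradient rate $O(1/k)$ for momentum methods [12]. Acceleration has been proved under further geometric conditions [9, 10]. To our knowledge, the published bounds for black-box methods on general tame functions are all powers of $1/\varepsilon$.

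We show that no such power is needed in fixed dimension. Given $L$ and $\Delta$, a single algorithm does $O(Q^\eta)$ work for every $\eta>0$ on every definable family, and $O(\log^{4n}Q)$ work on every globally subanalytic family (Theorem 3.7). Here work includes exact arithmetic as well as evaluations, and the constants depend on $n$, $\eta$ and the family. No convexity or nondegeneracy is assumed. For deterministic algorithms that must serve all o-minimal structures, the first bound cannot be improved (Theorem 4.1).

Two classical approaches are fast in narrower settings. Real algebraic algorithms [3] require a semialgebraic formula for $f$. Global polynomial interpolation requires bounds on derivatives of high order. In our setting the Hessian may jump across unknown curved hypersurfaces, and even the smooth members of a family need not obey common bounds on higher derivatives.

Our algorithm keeps the three-part design of NASA. Its nonmonotone phase is a recursive, high-order version of the ravine method of Gelfand and Tsetlin [7], in the manner of predictor–corrector continuation [1]. The analysis borrows ideas from Yomdin's quantitative Sard theorem [21], the isolation lemma [16], and the derivative estimates behind the parametrization theorem of Pila and Wilkie [18].

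Section 2 describes the algorithm. Section 3 proves its convergence for general functions and its complexity for tame functions. Section 4 examines how far the bound can be improved, and Sect. 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\Pi$ clips each coordinate to $[-1,1]$. A point of $\mathbb R^k$ is written $(t,y)$, with abscissa $t\in\mathbb R$ and $y\in\mathbb R^{k-1}$. Single points count as intervals.

## 2 Algorithm description

The recursion works with problems in the following normal form.

**Definition 2.1** Let $0\le k\le n$, $F:\mathbb R^k\to\mathbb R$, and $w=2^{-r}\le 1/(8n)$ with $r$ an integer. The pair $(F,w)$ is *admissible* if $\nabla F$ is $(1/w)$-Lipschitz and
$$\|\nabla F(x)-x\|_\infty\le1-2w\quad\text{for all }x.\tag{2.1}$$

For fixed $t$, a recursive call makes the gradient in $y$ very small. The resulting points trace the floor of a ravine, which we follow by extrapolation with doubling steps. A small linear tilt makes the floor well defined. To choose the tilt deterministically, let $\zeta_1,\zeta_2,\dots$ list the points of the grids $\{0,1/\nu,\dots,(\nu-1)/\nu\}^{k-1}$ for $\nu=1,2,\dots$ in turn.

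**Algorithm 2.1.** RAVINE$(F,x,w)$, for admissible $(F,w)$ and $x\in[-1,1]^k$

If $k=0$, return the empty vector. Otherwise, for $j=1,2,\dots$ and $i=1,\dots,j$, run the following *trial* with $\xi=(w/2)\zeta_i$. Abandon it after $2^{j-i}$ iterations, where an iteration is one pass through Steps 1–4.

**Step 0: Initialization.** Define
$$E(t,y)=F(t,y)+\xi^{\mathsf T}y,\qquad Y(t,\hat y)=\mathrm{RAVINE}\big(E(t,\cdot),\Pi\hat y,w^{17}\big).$$
Each computed pair $(t,Y(t,\hat y))$ is called a *node*. Write $x=(t,y)$ and replace $y$ by $Y(t,y)$.

**Step 1: Termination test.** If $|\partial_tE(t,y)|\le w$, return $(t,y)$ as the output of RAVINE. Otherwise set $\omega=-\operatorname{sign}\partial_tE(t,y)$.

**Step 2: Safeguard.** Compute the node $(t+\omega w^2,\,Y(t+\omega w^2,y))$.

**Step 3: Extrapolation.** Perform $r$ sweeps in direction $\omega$. The first starts at $(t,y)$. Each later sweep starts at the last node of the preceding sweep.

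**Step 4: Restart.** Replace $(t,y)$ by the node of least $E$-value found in Steps 2–3, and go to Step 1.

**Algorithm 2.2.** SWEEP from a node $(t_0,y_0)$ in direction $\omega$

**Step 0.** Set $s=w^{14}$ and $i=1$.

**Step 1.** Set $t_i=t_0+i\omega s$. If $|t_i|>1$, stop. Otherwise compute $y_i=Y(t_i,\hat y)$, where
$$\hat y=y_{i-1}\ \text{ if } i<r,\qquad \hat y=\sum_{l=1}^r(-1)^{l+1}\binom rl y_{i-l}\ \text{ if } i\ge r.\tag{2.2}$$

**Step 2.** If $\|y_i-\hat y\|_\infty>2w^9$, stop, with $(t_i,y_i)$ as the last node.

**Step 3.** If $i<2r-2$, increase $i$ by one. Otherwise replace $(y_0,y_1,\dots,y_{r-1})$ by $(y_0,y_2,\dots,y_{2r-2})$, double $s$, and set $i=r$. Go to Step 1.

To bring (1.1) to normal form, let $\chi(u)=u$ for $u\le0$, $\chi(u)=u-u^2/2$ for $0\le u\le1$, and $\chi(u)=1/2$ for $u\ge1$.

**Algorithm 2.3.** NONMONOTONE RAVINE ALGORITHM (NRA), with input $x_0,L,\Delta,\varepsilon$

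**Step 0.** If $\|\nabla f(x_0)\|\le\varepsilon$, return $x_0$. Otherwise set $x_1=x_0-\nabla f(x_0)/L$.

**Step 1.** Set $A=256Q$ and $\rho=A\sqrt{\Delta/L}$. Let $w$ be the largest number $2^{-r}\le1/(nA^2)$, and define
$$G(z)=\frac{f(x_1+\rho z)-f(x_1)}{\Delta},\qquad F(z)=\frac{\|z\|^2}{2}+\frac{\chi(G(z))}{4A}.\tag{2.3}$$

**Step 2.** Return $x_1+\rho\,\mathrm{RAVINE}(F,0,w)$.

We record three observations on RAVINE.

(I) Since $\|\xi\|_\infty\le w/2$, every pair $(E(t,\cdot),w^{17})$ is admissible. Moreover, $\|\nabla E\|_\infty\le2$ on $[-1,1]^k$.

(II) If Step 1 does not terminate, (2.1) gives $\omega t<1-3w$. Hence all nodes have abscissas in $[-1,1]$.

(III) A sweep doubles $s$ at most $14r+2$ times, so it has $O(r^2)$ nodes. Their distances from $t_0$ start at $w^{14}$ and increase by a factor of at most two from one node to the next. An iteration therefore makes $O(r^3)$ recursive calls.

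## 3 Global convergence

We first treat general functions and then tame ones.

**Assumption 1** The function $f$ is continuously differentiable, $f\ge f(x_0)-\Delta$ with $\Delta>0$, and $\nabla f$ is $L$-Lipschitz on $\mathcal L=\{x:f(x)\le f(x_0)+\Delta\}$ with $L>0$.

**Lemma 3.1** *If $(F,w)$ is admissible and $x\in[-1,1]^k$, then RAVINE returns a point $x^+\in[-1,1]^k$ with*
$$\|\nabla F(x^+)\|_\infty\le w,\qquad F(x^+)\le F(x)+kw.\tag{3.1}$$
*Every nonterminating iteration decreases $E$ by at least $w^3/4$.*

*Proof* The case $k=0$ is trivial. By induction and observations (I)–(II), each node $(t,y)$ with $y=Y(t,\hat y)$ lies in the cube and satisfies
$$\|\nabla_yE(t,y)\|_\infty\le w^{17},\qquad E(t,y)\le E(t,\Pi\hat y)+nw^{17}.\tag{3.2}$$
The safeguard node therefore lowers $E$ by at least $w^3-w^3/2-nw^{17}\ge w^3/4$. Since $E$ varies by at most $4n$ on the cube, any trial that is allowed more than $16n/w^3$ iterations terminates.

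At termination, $|\partial_tF|\le w$ and $\|\nabla_yF\|_\infty\le w/2+w^{17}\le w$. Also $E(x^+)\le E(x)+nw^{17}\le E(x)+w$, and the tilt varies by at most $(k-1)w$ on the cube. This proves (3.1). ∎

**Theorem 3.2** *Under Assumption 1, NRA returns an $\varepsilon$-stationary point whose function value is at most $f(x_0)$.*

*Proof* For $x\in\mathcal L$, the usual quadratic estimate prevents the segment from $x$ to $x-\nabla f(x)/L$ from leaving $\mathcal L$. It also shows that this step lowers $f$ by at least $\|\nabla f(x)\|^2/(2L)$. In particular, if NRA passes Step 0, then $f(x_1)\le f(x_0)-\Delta/(2Q)$.

We have $G\ge-1$. On $\{G\le1\}$ the gradient of $G$ is $A^2$-Lipschitz, and the descent estimate gives $\|\nabla G\|\le2A$. The continuous map $\chi'(G)\nabla G$ is thus locally $5A^2$-Lipschitz on $\{G<1\}$ and zero elsewhere. Hence it is $5A^2$-Lipschitz on $\mathbb R^n$. Its norm is at most $2A$, so $(F,w)$ is admissible.

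By (3.1), the output $z$ of RAVINE satisfies $F(z)\le A^{-2}$ and $\|\nabla F(z)\|\le A^{-2}$. The first inequality gives $\|z\|^2\le1/A$ and $\chi(G(z))\le4/A$. Consequently $G(z)\le8/A$ and $\chi'(G(z))\ge1/2$. The second inequality then gives $\|\nabla G(z)\|\le16\sqrt A$. Therefore
$$\|\nabla f(x_1+\rho z)\|\le16\sqrt{L\Delta/A}\le\varepsilon,\qquad f(x_1+\rho z)\le f(x_1)+\frac{\Delta}{32Q}\le f(x_0).\qquad∎$$

We now fix an o-minimal structure on the real field [6]. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter together with the exponential function. A *definable family* is a collection $\{h(p,\cdot):p\in P\}$ with $h$ and $P$ definable. We call it *subanalytic* if $h$ and $P$ are globally subanalytic. This includes the semialgebraic case.

**Assumption 2** The function $\min\{f,f(x_0)+\Delta\}$ belongs to a definable family $\mathcal F$.

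This holds whenever $f$ itself ranges over a definable family, since the truncation level can be added to the parameters. It also holds, with subanalytic $\mathcal F$, for a real analytic $f$ with bounded $\mathcal L$.

We use the following standard facts [6].

* Sets and functions given by first-order formulas in definable data are definable.
* (Definable choice) A definable family of nonempty sets has a definable selection.
* (Uniform finiteness) The members of a definable family of subsets of $\mathbb R$ are unions of boundedly many intervals.
* (Uniform monotonicity) Fix $q$ and a definable family of functions of one variable. Each domain splits into boundedly many points and open intervals, on each of which the function is $C^q$ and its derivatives of orders $0,\dots,q$ are monotone and of constant sign.

Fix $\eta\in(0,1]$. In Lemmas 3.3–3.6, $C$ denotes constants that depend only on the family, $n$ and $\eta$. "Small $w$" means that $w=2^{-r}$ is below a threshold with the same dependence.

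**Lemma 3.3** *Let $\gamma:[-1,1]\to[-1,1]$ range over a definable family. For each $\gamma$ there is a set $S\supset\{-1,1\}$ of at most $C$ points such that $\gamma$ is $C^1$ off $S$ and, for $t\notin S$ and small $w$,*
$$|\gamma'(t)|\le\frac4{\operatorname{dist}(t,S)},\qquad \Big|\sum_{l=0}^r(-1)^l\binom rl\gamma(t-ls)\Big|\le w^{10}\quad\text{if } r|s|\le\lambda\operatorname{dist}(t,S).\tag{3.3}$$
*Here $\lambda=w^\eta$. For a subanalytic family, $\lambda$ can instead be a positive constant depending only on the family.*

*Proof* Take an integer $q\ge12/\eta$ and choose $S$ by uniform monotonicity. Let $d=\operatorname{dist}(t,S)$. On one side of $t$, up to distance $d$, we have $|\gamma^{(q)}|\ge|\gamma^{(q)}(t)|$. The $q$-th difference with step $d/(2q)$ on that side is at most $2^q$ in modulus. By the mean value theorem for differences,
$$|\gamma^{(q)}(t)|\le(4q/d)^q.$$
The same argument with order one gives the first bound in (3.3).

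For small $w$ we have $r\ge q$ and $\lambda\le1/2$, so the points $t-ls$ are at distance at least $d/2$ from $S$. An $r$-th difference is a combination of $q$-th differences whose coefficients have absolute sum $2^{r-q}$. It is therefore bounded by
$$2^{r-q}|s|^q(8q/d)^q\le2^r(4\lambda)^q\le4^qw^{11}\le w^{10}.$$

For a subanalytic family we use the preparation theorem [14]. It splits the domain of $\gamma(p,t)$ into finitely many cells such that, on each cell with open fibers over $p$,
$$\gamma=\mu_0\,U(\mu_1,\dots,\mu_N),\qquad \mu_l=a_l(p)\,|t-\theta(p)|^{e_l}.$$
The exponents $e_l$ are rational, $(\mu_1,\dots,\mu_N)$ stays in a fixed compact set, and $U$ is analytic and nonzero near that set.

Add to $S$ the endpoints of the fibers and the points $\theta(p)$. Since $|\gamma|\le1$, the factor $\mu_0$ is uniformly bounded. On the complex disc of radius $cd$ about $t$, each $\mu_l$ continues holomorphically and changes by a factor $1+O(c)$. For a small constant $c$, the function $\gamma$ thus extends to this disc with modulus at most $C$. Cauchy's estimate gives $|\gamma^{(r)}(t)|\le C\,r!\,(cd)^{-r}$. Hence the $r$-th difference is at most $C(2\lambda/c)^r$. With $\lambda=2^{-12}c$, this equals $Cw^{11}\le w^{10}$. ∎

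In the next three lemmas, $F$ ranges over a definable family of $C^1$ functions on $\mathbb R^k$, where $k\ge1$, and $(F,w)$ is admissible. For $\xi\in[0,w/2]^{k-1}$ put
$$Z(t)=\{y\in[-1,1]^{k-1}:\|\nabla_yE(t,y)\|_\infty\le w^{17}\}.$$
Every node $(t,y)$ has $y\in Z(t)$. We treat $w$ and $\xi$ as additional real parameters. The integer $r$ occurs in none of the sets defined below, so these sets form definable families.

**Lemma 3.4** *For any interval $J\subset[-1,1]$, the set $\{E(t,y):t\in J,\ y\in Z(t)\}$ is a union of at most $C$ intervals, each of length at most $2|J|+2nw^{17}$.*

*Proof* For each value $v$ in this set, select definably a point $(t(v),y(v))$ that attains it. The set splits into at most $C$ points and open intervals on which the selection is $C^1$ with monotone coordinates. On each such interval, integrate the identity $1=\partial_tE\,t'+\nabla_yE^{\mathsf T}y'$ and use observation (I). ∎

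Let $B_\xi$ be the set of $t\in[-1,1]$ for which some $y,\tilde y\in Z(t)$ satisfy
$$\|y-\tilde y\|_\infty>w^{10},\qquad|E(t,y)-E(t,\tilde y)|\le w^{15}.\tag{3.4}$$
Call $\xi$ *good* if $B_\xi$ contains no interval of length $w^3$.

**Lemma 3.5** *For small $w$, the tilt $(w/2)\zeta_i$ is good for some $i\le C$.*

*Proof* For $k=1$ the set $B_\xi$ is empty, so let $k\ge2$. Fix $t$, an index $j$, and all coordinates of $\xi$ except $u=\xi_j$. Consider those $u$ for which (3.4) holds with $y_j-\tilde y_j>w^{10}$, and select $y(u),\tilde y(u)$ definably. This set of $u$ splits into at most $C$ points and open intervals on which the selections are $C^1$ with monotone coordinates. On such an interval,
$$\frac{d}{du}\big[E(t,y(u))-E(t,\tilde y(u))\big]\ge w^{10}-w^{17}\sum_l\big(|y_l'(u)|+|\tilde y_l'(u)|\big).$$
Integration bounds the length of the interval by $(2w^{15}+4nw^{17})/w^{10}\le3w^5$.

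Now draw $\zeta$ uniformly from $[0,1]^{k-1}$ and set $\xi=(w/2)\zeta$. By Fubini's theorem, the expected measure of $B_\xi$ is at most $Cw^4$. By Markov's inequality, the set $\mathcal B$ of those $\zeta$ for which $\xi$ is not good has measure at most $Cw\le1/2$.

Every axis-parallel line meets $\mathcal B$ in at most $C$ intervals. Replace Lebesgue measure by the uniform measure on $\{0,1/\nu,\dots,(\nu-1)/\nu\}$, one coordinate at a time. Each replacement changes the measure of $\mathcal B$ by at most $C/\nu$. For a sufficiently large constant $\nu$, some point of the $\nu$-th grid therefore lies outside $\mathcal B$. ∎

**Lemma 3.6** *For small $w$ and good $\xi$, a trial that is not abandoned terminates within $Cr/\lambda$ iterations. Here $\lambda=w^\eta$ in general, and $\lambda$ is a positive constant for a subanalytic family.*

*Proof* We first divide $Z(t)$ into branches. By Lemma 3.4, the set $E(t,Z(t))+[0,w^{16}]$ has at most $m$ components for some constant $m$. Each has length at most $Cw^{16}\le w^{15}$. Number the components upward, and let $Z_a(t)$ consist of those $y\in Z(t)$ whose value lies in the $a$-th component. Two points of $Z(t)$ whose values differ by at most $w^{16}$ lie in the same branch. If $t\notin B_\xi$, each $Z_a(t)$ has diameter at most $w^{10}$ in the maximum norm.

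Select $\gamma_a(t)\in Z_a(t)$ definably, with $\gamma_a(t)=0$ where the branch does not exist. Let $S$ consist of

* the points given by Lemma 3.3 for all coordinates of all $\gamma_a$;
* the boundary points of $B_\xi$ and of the sets $\{t:Z_a(t)\ne\emptyset\}$;
* the boundary points of the sets $\{t:\pm\partial_tE(t,\gamma_a(t))>w/2\}$.

Then $|S|\le C$. Since $w$ is small, we may assume $r\ge m$ and $w\le\lambda\le1/2$.

Call a nonterminating iteration that starts at $(t,y)$ *regular* if $d=\operatorname{dist}(t,S)\ge w^3$. By Lemma 3.4, the other nonterminating iterations have starting values in at most $C$ intervals of length at most $Cw^3$. By Lemma 3.1, there are at most $C$ of them.

Consider a regular iteration. Let $y\in Z_a(t)$, and let $I$ be the component of $(-1,1)\setminus S$ that contains $t$. Since $|I|\ge2w^3$ and $\xi$ is good, $I$ is disjoint from $B_\xi$. The branches $1,\dots,a$ exist throughout $I$. Put $\ell=\lambda d/(2m)$, so that $\ell\ge32w^{14}$ for small $w$.

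Suppose that a sweep starts at $(t_0,y_0)$ on branch $b\le a$, with $|t_0-t|\le(m-1)\ell$. Consider a node with $|t_i-t_0|\le\ell$ whose predecessors in the sweep all lie on branch $b$. All these abscissas lie in $I$, at distance at least $d/2$ from $S$. We claim that
$$\|\hat y-\gamma_b(t_i)\|_\infty\le w^9.\tag{3.5}$$
For $i<r$, the first bound in (3.3) shows that the error is at most $w^{10}+8w^{11}\le w^9$. For $i\ge r$, we have $rs\le\ell\le\lambda\operatorname{dist}(t_i,S)$. The second bound in (3.3) then shows that the error is at most $(2^r-1)w^{10}+w^{10}=w^9$.

Since $\gamma_b(t_i)\in Z(t_i)$ and $\nabla E$ is $(1/w)$-Lipschitz,
$$|E(t_i,v)-E(t_i,\gamma_b(t_i))|\le5nw^{17}\quad\text{whenever }\|v-\gamma_b(t_i)\|_\infty\le3w^9.\tag{3.6}$$
Applying this to $v=\Pi\hat y$ and using (3.2), we get $E(t_i,y_i)\le E(t_i,\gamma_b(t_i))+w^{16}$. Thus $y_i$ lies on branch $b$ or on a lower branch.

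If $y_i$ lies on branch $b$, then $\|y_i-\hat y\|_\infty\le2w^9$ and the sweep continues. Conversely, if $\|y_i-\hat y\|_\infty\le2w^9$, then (3.5) and (3.6) place $y_i$ on branch $b$. So, within distance $\ell$ of its start, the sweep either stays on branch $b$ or stops at a node on a lower branch.

The branch number can fall at most $m-1$ times. Hence one of the first $m$ sweeps computes all its nodes within distance $\ell$ without stopping. By observation (III), one of these nodes is at distance at least $\ell/2$ from the start of that sweep. Writing $\varphi(u)=E(u,\gamma_a(u))$, we obtain a node $(t',y')$ with
$$\ell/2\le\omega(t'-t)\le d/2,\qquad E(t',y')\le\varphi(t')+w^{15}.\tag{3.7}$$

It remains to count the regular iterations with a given pair $(I,a)$. We have $\omega\,\partial_tE(t,y)<-w$ and $\|y-\gamma_a(t)\|_\infty\le w^{10}$. Hence $\omega\,\partial_tE(u,\gamma_a(u))<-w/2$ at $u=t$, and by the choice of $S$ on all of $I$. In particular, $(I,a)$ determines $\omega$. By (3.3),
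$$\omega\varphi'(u)\le-w/2+8nw^{14}\le-w/4\quad\text{for } u\in I\text{ with }\operatorname{dist}(u,S)\ge w^3/2.\tag{3.8}$$

Let a later regular iteration with the same pair start at $(t'',y'')$. The restart rule gives $E(t'',y'')\le E(t',y')$, so $\varphi(t'')\le\varphi(t')+2w^{15}$. By (3.8), $\omega(t'-t'')\le8w^{14}\le\ell/4$. With (3.7), this yields
$$\omega(t''-t)\ge\frac{\lambda}{8m}\operatorname{dist}(t,S).$$
The integral of $1/\operatorname{dist}(u,S)$ between $t$ and $t''$ is therefore at least $\lambda/(16m)$. Its integral over $\{u\in I:\operatorname{dist}(u,S)\ge w^3\}$ is at most $2\ln(w^{-3})\le5r$. Each pair $(I,a)$ thus accounts for at most $1+80mr/\lambda$ iterations, and there are at most $C$ pairs. ∎

We can now prove the main theorem. By *work* we mean the number of evaluations of $f$ and $\nabla f$, plus the number of exact arithmetic operations and comparisons. The one square root in Algorithm 2.3 counts as an operation.

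**Theorem 3.7** *Let $\mathcal F$ be a family of functions on $\mathbb R^n$ definable in an o-minimal structure, and suppose Assumptions 1–2 hold. For every $\eta>0$, NRA finds an $\varepsilon$-stationary point with work at most*
$$C(\mathcal F,n,\eta)\,Q^{\eta}.\tag{3.9}$$
*If $\mathcal F$ is semialgebraic or globally subanalytic, the work is at most*
$$C(\mathcal F,n)\,(\log Q)^{4n}.\tag{3.10}$$
*The constants do not depend on $f$, $x_0$, $L$, $\Delta$ or $\varepsilon$, and the algorithm does not depend on $\mathcal F$ or $\eta$.*

*Proof* The function $F$ in (2.3) is built semialgebraically from $\min\{f,f(x_0)+\Delta\}$ and finitely many real parameters. The functions passed to the recursive calls arise from $F$ by fixing coordinates and adding affine terms. For each $k$, they therefore lie in one definable family of $C^1$ functions on $\mathbb R^k$. This family is subanalytic if $\mathcal F$ is.

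Let $W_k(w)$ be the worst-case work of RAVINE on the admissible members of this family. For small $w$, Lemmas 3.5 and 3.6 provide an index $i\le C$ whose trial needs at most $Cr/\lambda$ iterations. RAVINE then stops in a round $j$ with $2^j\le Cr/\lambda$, and all trials together take fewer than $2^{j+1}$ iterations. The finitely many remaining values of $w$ are covered by the bound in the proof of Lemma 3.1. By observation (III) and (2.2),
$$W_k(w)\le C\,\frac{r^4}{\lambda}\,\big(W_{k-1}(w^{17})+(k-1)r+1\big),\qquad W_0\le C.$$

If $\lambda$ is constant, induction gives $W_k(w)\le Cr^{4k}$. In general, a bound $W_{k-1}(w)\le Cw^{-\eta}$ gives $W_k(w)\le Cw^{-19\eta}$. Since $\eta$ is arbitrary at each level, $W_n(w)=O(w^{-\eta})$ for every $\eta>0$. Finally, $1/w\le2n(256Q)^2$ in Algorithm 2.3, and the output is correct by Theorem 3.2. ∎

Theorem 3.7 can also be read as a convergence rate. Run NRA from $x_0$ with $\varepsilon=2^{-2^i}$ for $i=1,2,\dots$, and keep the latest output. After work $N$, its gradient norm is $O(N^{-p})$ for every $p$. In the subanalytic case it is $O(\exp(-cN^{1/(4n)}))$ for some $c>0$, whatever the Łojasiewicz exponents of $f$ may be.

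## 4 Limits of the complexity bound

We now show that (3.9) cannot be replaced by any fixed subpolynomial function of $Q$. Hiding a narrow valley from the algorithm is a classical device [20]. Here the valley must also be definable. For this we use the following theorem of Rolin, Speissegger and Wilkie [19].

*Let $1\le M_0\le M_1\le\cdots$, with $(M_q/q!)$ log-convex and $\sum_q M_q/M_{q+1}=\infty$. If $\gamma$ is smooth near a compact interval and $|\gamma^{(q)}|\le M_q$ there for all $q$, then its restriction to that interval is definable in an o-minimal structure.*

**Theorem 4.1** *Let $T(Q)\ge1$ satisfy $T(Q)=Q^{o(1)}$. Fix a deterministic algorithm that receives $x_0,L,\Delta,\varepsilon$ and has access to exact values and gradients. Then some o-minimal structure contains a definable family of functions on $\mathbb R^2$ with the following property. On a sequence of instances from this family, satisfying Assumption 1 and with $Q\to\infty$, the algorithm does not return an $\varepsilon$-stationary point within $T(Q)$ evaluations.*

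Applying the theorem to $T(Q)\log_2Q$ shows that a constant factor depending on the family does not help.

*Proof* We first define the valleys. Let $\psi(s)=\max\{1-s^2,0\}^2$. Let $D$ vanish on $(-\infty,-2]$ and have a continuous derivative that equals $20$ on $[-1,4]$, vanishes outside $[-2,5]$, and is affine on the two remaining intervals.

Consider $\gamma\in C^\infty[0,6]$ with $\|\gamma\|_{C^2}\le1/4$ and $\gamma(1)=\gamma'(1)=\gamma'(5)=0$. Let $\bar\gamma$ be the continuous function that equals $\gamma$ on $[1,5]$ and is constant on either side. For $0<h\le1/4$ put
$$f_{\gamma,h}(u,v)=u^2+v^2-D(u)\psi(s),\qquad s=\frac{v-\bar\gamma(u)}h.$$
Assumption 1 holds with $x_0=0$, $\Delta=120$ and $L=c_0h^{-2}$, where $c_0\ge1$ is an absolute constant. We take $\varepsilon=h$, so that $Q=120c_0h^{-4}$.

Every $\varepsilon$-stationary point satisfies
$$u>4\quad\text{and}\quad|v-\bar\gamma(u)|<h.\tag{4.1}$$
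Indeed, the other cases are excluded as follows.

* If $u\le1$, then $|\partial_vf|\ge2|v|$. This forces $|s|\le1/2$ and $\psi(s)\ge9/16$, whence $\partial_uf\le-2$.
* If $u\ge1$ and $|s|\ge1$, then $\partial_uf\ge2$.
* If $1\le u\le4$ and $|s|<1$, then $|v|\le1/2$ and $D(u)\ge50$. So $|\partial_vf|\le h$ forces $|\psi'(s)|<1/100$. Hence either $\psi(s)\ge9/16$ or $\psi(s)<10^{-4}$. In both cases $\partial_uf+\bar\gamma'\partial_vf=2u+2v\bar\gamma'-20\psi(s)$ exceeds $1$ in modulus.

Next we hide the end of the valley for one value of $h$. Count the output as a query, and put $N=\lfloor T(Q)\rfloor+1$. Say that a query *misses* if $|v-\bar\gamma(u)|>h$. Its answer is then that of $u^2+v^2$. Fix $\gamma$ with $\|\gamma\|_{C^2}<1/4$, numbers $1\le b<b'<4$, an integer $q\ge2$, and $\delta>0$. We claim that, for all small $h$, there is a smooth $\pi$ with these properties:

* $\pi$ vanishes on $[0,b]$, is constant on $[b',6]$, and satisfies $\|\pi\|_{C^q}<\delta$;
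* on $f_{\gamma+\pi,h}$, each of the first $N$ queries that has $u>b'$ misses.

Put $u_j=b+j(b'-b)/N$. We modify the curve as the queries arrive. After $j$ queries, all answers will agree with the current curve, and all queries with $u>u_j$ will miss.

When query $j+1$ arrives, choose an open subinterval of $(u_j,u_{j+1})$ of length $(b'-b)/(N(N+1))$ that contains no abscissa of the first $j+1$ queries. Add to the curve $a$ times a rescaled copy of a fixed smooth step, rising from $0$ to $1$ across this subinterval. Each query to its right fails to miss only for $a$ in an interval of length $2h$. Hence some $a\in[0,3hN]$ makes all these queries miss. The earlier ones among them missed before, and nothing changes on the left, so all earlier answers remain valid. We answer the new query with the new curve.

The total modification has $C^q$ norm $O(hN^{2q+2})$. This tends to zero because $N=h^{-o(1)}$, which proves the claim.

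Finally, we treat infinitely many values of $h$ with one curve. Take $1=b_0<b_1<\cdots<4$. At stage $i$, apply the claim to $p_1+\cdots+p_{i-1}$, with data $b_{i-1},b_i,q_i,\delta_i$ and a sufficiently small $h_i\le1/i$. By Weierstrass approximation and Hermite interpolation, replace the resulting $\pi$ by a polynomial $p_i$ such that

* $\|p_i\|_{C^{q_i}}<\delta_i$, and the queries of stage $i$ with $u>b_i$ still miss;
* $p_i$ and $\pi$ have the same values and first derivatives at $1$, at $5$, and at all abscissas in $[1,b_i]$ queried in stages $1,\dots,i$.

Choose $\delta_i\le2^{-i-3}$, and also smaller than $2^{-i}$ times the margin of every miss in an earlier stage. Put $\gamma=\sum_ip_i$. Later polynomials change neither the first-order data at the queries of stage $i$ with $u\le b_i$, nor the fact that its other queries miss. On $f_{\gamma,h_i}$ the algorithm therefore repeats the run of stage $i$, and it fails by (4.1).

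It remains to choose the $q_i$. Set $q_1=2$ and $K_0=1$. Once $p_i$ is known, take $K_i\ge K_{i-1}$ with $K_i\ge2^i\max_q\|p_i^{(q)}\|_\infty$. Then take $q_{i+1}$ so large that
$$\sum_{q_i<l\le q_{i+1}}\frac1{lK_i}\ge1.$$
Let $\kappa_l=1$ for $l\le q_1$ and $\kappa_l=K_i$ for $q_i<l\le q_{i+1}$. Put $M_q=q!\,\kappa_1\cdots\kappa_q$. This sequence satisfies the hypotheses of the theorem from [19]. Moreover, $\|p_i^{(q)}\|_\infty\le2^{-i}M_q$ for all $i$ and $q$, so $|\gamma^{(q)}|\le M_q$ on $[0,6]$. Hence $\gamma|_{[1,5]}$ is definable in an o-minimal structure, and so is the family $\{f_{\gamma,h}:0<h\le1/4\}$. ∎

This obstruction comes from not knowing the family. If the family is known and computation is free, the halving strategy of learning theory [15] gives a logarithmic bound, as for convex problems.

**Theorem 4.2** *For each definable family $\mathcal F$ there is a deterministic query strategy, depending on $\mathcal F$, that under Assumptions 1–2 finds an $\varepsilon$-stationary point with at most $C(\mathcal F,n)\log Q$ evaluations.*

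*Proof* Let $F$ and $w$ be as in Algorithm 2.3. By the proof of Theorem 3.2, it suffices to find $z$ with $\|\nabla F(z)\|_\infty\le w$ and $F(z)\le nw$.

The *table* of $F$ is the function $\lfloor2F/w^3\rfloor$ on the grid $w^2\mathbb Z^n\cap[-1,1]^n$. Since $|F|\le2n$ there, the table is determined by the intersection of the subgraph of $F$ with a fixed set of $w^{-O(n)}$ points. Definable families have finite VC dimension [6, Ch. 5]. By the Sauer–Shelah lemma, at most $w^{-C}$ tables are possible.

In each round, assign to every grid point its most frequent entry among the tables consistent with the answers so far. Let $z$ minimize this assignment. Evaluate $F$ at $0$, at $z$, and at the axis neighbors of $z$ in the grid. If any entry differs from the assigned one, at least half of the remaining tables are eliminated. This can happen only $O(r)$ times.

Otherwise $F(z)\le F(z')+w^3/2$ for $z'=0$ and for every neighbor $z'$. The Lipschitz condition then gives $\pm\partial_iF(z)\ge-w$ whenever $z\pm w^2e_i$ is in the grid, where $e_i$ is the $i$-th unit vector. If this neighbor is missing, the same inequality follows from (2.1). Thus $z$ is as required. ∎

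## 5 Conclusion

In fixed dimension, the polynomial lower bounds for finding stationary points of nonconvex functions with Lipschitz gradient disappear on tame families. One nonmonotone algorithm, built from extrapolation and restarts, does $Q^{o(1)}$ work on every definable family and polylogarithmic work on every globally subanalytic family. Among deterministic algorithms that serve all o-minimal structures, the first bound is the best possible. Running NRA in alternation with a method such as NASA retains the guarantees of both at twice the cost.

These results are theoretical. They assume exact arithmetic, the constants grow rapidly with $n$, and we make no claim about practical performance. It remains open whether the exponent of the logarithm in the work bound (3.10) can be made independent of $n$.
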